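# Federated Algorithm With A Commit-Or-Defer Approach: Optimal Regret Against Unseen Peers

Claude

*Autonomous unpublished manuscript*

## 1 Federated Learning

### 1.1 Introduction

In personalised Federated Learning (FL), each of $N$ nodes builds its own model from the models trained across the network. The algorithm Fed-Exp of Kesanapalli and Bharath [1] does this with two broadcasts per round. Each node first sends out its *local* model. It then forms a weighted average of the local models, called its *refined* model, and sends that out too. The second broadcast lets a node score its peers' refined models, which form the benchmark in its regret.

We ask what happens when the second broadcast is dropped. **Can a node do as well as the refined models of peers that it never sees?**

The answer is yes, and the optimal rate is unusual. For every fixed $N\ge2$, the minimax regret over $T$ rounds is
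$$\Theta\big(T/\log^2T\big).$$
For very large networks the rate changes, and we determine it with its leading constant.

### 1.2 Challenges

#### 1.2.1 A self-referential benchmark:

A peer's data can be anything. A node must therefore compete with every trajectory that the algorithm could have produced. Making the algorithm more agile also makes its benchmark stronger.

#### 1.2.2 No control over the competitors:

A lower bound cannot simply plant a good expert. The competitors run the very algorithm under attack, so they must be led to do well on data they never see.

The next section places the question among earlier results.

## 2 Previous work

The bound in [1] is not sublinear in $T$, as its appendix points out. Later personalised online methods, such as [2], compete with fixed models or with models that the client can evaluate. Preferring another user's personalised policy to one's own is called envy by Do et al. [3], who study how to audit it. We know of no earlier minimax analysis of our question.

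The closest technique comes from swap regret. Dagan et al. [4] and Peng and Rubinstein [5] average learners that run at different time scales. Their algorithm and telescoping argument carry over to our problem. We record this as Theorem 2(a), and the idea there is theirs. For fixed $N$ it gives regret $O(T\log\log T/\log T)$. We improve this to the optimal order with a different algorithm, and we prove that their method is asymptotically exact for very large $N$. Our problem differs from swap regret, which is $O(\sqrt{NT\log N})$ [6].

Regret of the form $T/\mathrm{polylog}\,T$ also arises in Feige et al. [7], where it is caused by bandit feedback. Our nodes see their own losses in full.

Two of our tools have older roots. Lemma 1 is related to the prediction of future averages by Drucker [8] and Qiao and Valiant [9], where a single window has squared error $\Theta(1/\log n)$. Its Fourier step is a standard Littlewood–Paley estimate. Our lower bounds use perturbations of zero conditional mean, as in information relaxation duality [10].

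We next recall the online setting.

## 3 Online Learning

### 3.1 Background to Online Learning

In round $t$, a learner picks $p_t$ in the simplex $\Delta_N$, whose vertices are $e_1,\dots,e_N$. It then sees $\ell_t\in[0,1]^N$ and pays $\ell_t^\top p_t$. Over $B$ rounds, tuned exponential weights pays at most $\sqrt{(B/2)\log N}$ more than the best vertex [11, Theorem 2.2]. Logarithms are natural unless marked.

### 3.2 Regret

We need a learner that belongs to its own comparison class. A *scheme with error $\varepsilon$* consists of a deterministic learner and a compact *menu* $\mathcal K\subseteq(\Delta_N)^T$ such that:

- $\mathcal K$ contains the $N$ constant vertex sequences;
- on every loss sequence, the learner's output $(p_t)$ lies in $\mathcal K$;
- on every loss sequence, $\sum_t\ell_t^\top p_t\le\min_{x\in\mathcal K}\sum_t\ell_t^\top x_t+\varepsilon T$.

The following section constructs such a scheme.

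## 4 Fed-Defer

### 4.1 Motivation

Exponential weights fails at our task. Take two experts and learning rate $\eta$. Give node 1 the loss $(0,1)$ for $T/2$ rounds and $(1,0)$ afterwards. It pays at least $T/2$. Give node 2 the same losses, but with the change at $T/4$. Node 2 switches experts at time $T/2$, so its weights pay only $O(1+1/\eta)$ on the data of node 1.

Tracking algorithms [12] repair this example by moving faster, but then the peers move faster as well.

### 4.2 Problem Setting

- All $N\ge2$ nodes are active in each of $T\ge2$ rounds, as in the experiments of [1].
- In round $t$, local models $\Gamma_{1,t},\dots,\Gamma_{N,t}$ are broadcast. Node $i$ deploys $\hat\theta_{i,t}=\sum_jp_{ij,t}\Gamma_{j,t}$ with $p_{i,t}\in\Delta_N$. It then sees its loss function $\mathcal L_{i,t}$.
- In a *single-broadcast algorithm*, $p_{i,t}$ depends only on the local models so far, node $i$'s past losses, and random seeds. Nodes may share seeds and may follow different rules.
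- An instance is an arbitrary sequence of local models and losses, fixed in advance.
- Each loss is convex and differentiable. It satisfies $|\nabla\mathcal L_{i,t}(\theta)^\top(\Gamma_{j,t}-\Gamma_{k,t})|\le1$ for all $j,k$ and all $\theta$ in the convex hull of the local models.

In [1], a local model is fitted to the batch on which it is then scored. We use the usual online order and treat local training as a black box. Remark 2 covers models fitted to the preceding batch.

Node $i$ passes to its learner the vector $\ell_t\in[0,1]^N$ given by
$$\ell_{t,j}=g^\top\Gamma_{j,t}-\min_k g^\top\Gamma_{k,t},\qquad g=\nabla\mathcal L_{i,t}(\hat\theta_{i,t}).\tag{1}$$

### 4.3 Algorithm

We describe *Fed-Defer* for two local models and $T=2^L$. Section 6.1 extends it to all $N$ and $T$.

If $L\le3$, play $e_1$ and let the menu contain all sequences. Otherwise, cut time into $n=2^{\lfloor L/4\rfloor}$ blocks of length $M=T/n$.

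Let $J$ be the largest integer with $2^{J+1}-2\le\log_2n$. List the powers of two from $2^{2^{J+1}-2}$ down to $1$. Cut this list into consecutive bands $S_0,\dots,S_J$ with $|S_j|=2^j$. Define a probability vector on $d\in\{1,\dots,n\}$ by
$$c_d=\frac1Z\sum_{j=0}^J4^j\sum_{r\in S_j}\frac{\mathbf 1[d\le r]}r,\qquad Z=\sum_{j=0}^J8^j.$$
For a sequence $\alpha$, extended by zero outside $\{1,\dots,n\}$, define its future and past averages
$$F\alpha(s)=\sum_dc_d\,\alpha_{s+d},\qquad P\alpha(s)=\sum_dc_d\,\alpha_{s+1-d}.$$

Set $q_s=1/2$ for $s\le0$.

**for** $h\in\{1,\dots,n\}$ **do**

- Compute $u_h=\sum_dc_d\,q_{h-d}^2$, $\ v_h=\sum_dc_d(1-q_{h-d})^2$ and $w_h=1-u_h-v_h$.
- Start a fresh copy of Fed-Defer with horizon $M$, and feed it the losses of block $h$ as they arrive. When it proposes $x_t$, play
$$p_t=u_he_1+v_he_2+w_hx_t.\tag{2}$$
- After the block, let $\mu_h$ be the least average loss on it of any sequence in the copy's menu. Write the average losses of $e_1$ and $e_2$ as $\mu_h+\alpha_h$ and $\mu_h+\beta_h$.
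- Set $q_h=P\beta(h)/(P\alpha(h)+P\beta(h))$, or $q_h=1/2$ if the denominator is zero.

The menu consists of all sequences of the form (2), with arbitrary $q_{1-n},\dots,q_{n-1}\in[0,1]$ and an arbitrary member of the copy's menu in each block. Equation (5) below gives a recursive formula for $\mu_h$.

### 4.4 Explanation

Think of $q_s$ as a forecast of the better model, and draw two independent votes from it. If they agree, commit to that model. If they disagree, defer to the faster copy. At most half of the weight is deferred, so the copy's error is halved.

The votes make the cost *quadratic* in $q_s$, although the loss is linear. The best value of $q_s$ in hindsight depends on future averages, and the learner uses past averages in their place. Averaging over about $\log n$ scales brings the two within order $1/\log n$ in root mean square. The quadratic cost turns this into an error of order $1/\log^2n$.

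We now state the guarantees.

### 4.5 Theoretical Guarantees

Define
$$\mathcal R_{i,T}=\mathbb E\Big[\sum_t\mathcal L_{i,t}(\hat\theta_{i,t})-\min_j\min\Big\{\sum_t\mathcal L_{i,t}(\hat\theta_{j,t}),\ \sum_t\mathcal L_{i,t}(\Gamma_{j,t})\Big\}\Big].$$
The first benchmark is that of [1]. The second excludes the trivial solution in which all nodes deploy the same model and ignore their data. Let
$$\rho(N,T)=\frac1T\ \inf_{\text{single-broadcast algorithms}}\ \sup_{\text{instances}}\ \max_i\mathcal R_{i,T}.$$

**Theorem 1.** *Optimal Regret for a Fixed Network.* There is an absolute constant $C$ such that, for all $N,T\ge2$,
$$\frac1{60\log^2(2T)}\le\rho(N,T)\le\frac{C\log^3N}{\log^2T}.$$
Fed-Defer attains the upper bound deterministically.

**Theorem 2.** *Regret for a Large Network.* Let $m\ge1$ and $B\ge2$ be integers, and let $0<\delta\le1/2$.

(a) If $T\ge B^{m-1}$, then $\rho(N,T)\le1/m+\sqrt{2\log N/B}$.

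(b) If $T\le B^m$ and $\log N\ge(mB+1)\log(1/\delta)$, then $\rho(N,T)\ge1/m-2\delta$.

**Corollary 3.** *Sharp Asymptotics.* Let $T\to\infty$.

(i) If $\log\log N/\log\log T\to\infty$ and $\log\log N/\log T\to0$, then
$$\rho(N,T)=(1+o(1))\frac{\log\log N}{\log T}.$$

(ii) If $\log N=T^{\gamma+o(1)}$, where $\gamma>0$ and $1/\gamma$ is not an integer, then $\rho(N,T)\to1/\lceil1/\gamma\rceil$.

The upper bounds hold against every weight sequence that the algorithm can output. Hence they also limit what a node can gain by running its learner on fabricated losses, even losses chosen with knowledge of the future. Both lower bounds need only two nodes with nonzero losses. All proofs are in the Appendix.

## 5 Conclusion

Nodes can compete with each other's refined models without exchanging them. In a fixed network, average regret $\varepsilon$ takes $\exp(\Theta(1/\sqrt\varepsilon))$ rounds. In particular, no single-broadcast algorithm has regret $O(T^{1-c})$ for any $c>0$.

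The constant $C$ is large, and we make no claim of practical efficiency. Intermediate network sizes remain open. For $N$ polynomial in $T$, our bounds place $\rho$ between the orders $1/\log^2T$ and $\log\log T/\log T$.

## 6 Appendix

We prove the upper bounds first and then the lower bounds. Throughout, $0/0=0$.

Suppose that every node runs the same scheme, with error $\varepsilon$, on its own vectors (1). By convexity, for every $x\in\Delta_N$,
$$\mathcal L_{i,t}(\hat\theta_{i,t})-\mathcal L_{i,t}\Big(\sum_jx_j\Gamma_{j,t}\Big)\le\ell_t^\top(p_{i,t}-x).$$
The menu contains the constant vertex sequences and every peer's weight sequence. Thus $\rho(N,T)\le\varepsilon$, and it suffices to construct schemes.

### 6.1 Upper bound in Theorem 1

**Lemma 1.** For $n\ge2$ and $\alpha\in[0,1]^n$,
$$\sum_{s\in\mathbb Z}\frac{(F\alpha(s)-P\alpha(s))^2}{F\alpha(s)+P\alpha(s)}\le\frac{C_0\,n}{(\log_2n)^2},\qquad C_0=3\cdot10^5.$$

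*Proof.* Put $A_r\alpha(s)=\frac1r\sum_{d=1}^r\alpha_{s+d}$, and define
$$D_r\alpha(s)=A_r\alpha(s)-A_r\alpha(s-r),\qquad U_r(s)=\frac1r\sum_{s-r<t\le s+r}\alpha_t.$$
For $0<|\omega|\le\pi$, the Fourier multiplier of $D_r$ has modulus
$$\frac{2\sin^2(r\omega/2)}{r|\sin(\omega/2)|}\le\min\Big\{r|\omega|,\frac{2\pi}{r|\omega|}\Big\}.$$
Over all powers of two, these bounds form two geometric series with total at most $4\sqrt{2\pi}$. Hence $H_j=\sum_{r\in S_j}D_r$ satisfies
$$\|H_jf\|_2^2\le32\pi\|f\|_2^2\quad\text{for all }f\in\ell^2(\mathbb Z).\tag{3}$$

Fix $j\ge1$ and $r\in S_{j-1}$. All scales in $S_j$ are at most $r/2$, so $H_j\alpha(s)$ depends only on $\alpha$ in $(s-r/2,s+r/2]$. Let $I$ consist of $r/2$ consecutive integers, and let $\tilde I$ be the union of these windows over $s\in I$.

For each $s\in I$ we have $\tilde I\subseteq(s-r,s+r]$, so $U_r(s)\ge\frac1r\sum_{t\in\tilde I}\alpha_t$. Applying (3) to $\alpha\mathbf 1_{\tilde I}$ and using $\alpha_t^2\le\alpha_t$,
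$$\sum_{s\in I}\frac{(H_j\alpha(s))^2}{U_r(s)}\le32\pi r.$$
The support of $H_j\alpha$ is covered by at most $2n/r+3$ such intervals. As $r\le n$,
$$\sum_s\frac{(H_j\alpha(s))^2}{U_r(s)}\le160\pi n.\tag{4}$$

Now set $x_j=\frac{4^j}ZH_j\alpha$ and $y_j=\frac{4^j}Z\sum_{r\in S_j}U_r$. Then $F\alpha-P\alpha=\sum_jx_j$ and $F\alpha+P\alpha=\sum_jy_j$. By Cauchy–Schwarz, at each $s$,
$$\frac{(\sum_jx_j)^2}{\sum_jy_j}\le2\Big(\frac{x_0^2}{y_0}+\sum_{j=1}^J\frac{x_j^2}{y_{j-1}}\Big).$$
Here each numerator vanishes whenever its denominator does.

Since $|x_0|\le y_0$, the first ratio sums over $s$ to at most $2n/Z$. For $j\ge1$, the function $y_{j-1}$ is $8^{j-1}/Z$ times the average of $U_r$ over $r\in S_{j-1}$. By convexity of $1/y$ and (4),
$$\sum_s\frac{x_j^2}{y_{j-1}}\le\frac{16^j}{Z^2}\cdot\frac Z{8^{j-1}}\cdot160\pi n=\frac{1280\pi\,2^jn}Z.$$
As $Z\ge8^J$, the total is at most $(4+5120\pi)n/4^J$. Finally, maximality of $J$ gives $4^J\ge(\log_2n)^2/16$. □

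**Lemma 2.** If the copy is a scheme with error $\varepsilon'$, then Fed-Defer is a scheme with error $\varepsilon'/2+6C_0/(\log_2n)^2$.

*Proof.* The output lies in the menu by construction. The choices $q\equiv1$ and $q\equiv0$ give the two constant sequences. The copy's menu contains them too, so $\alpha_h,\beta_h\in[0,1]$. Also,
$$w_h=\sum_d2c_d\,q_{h-d}(1-q_{h-d})\in[0,1/2].$$

Write $a_s=F\alpha(s)$ and $b_s=F\beta(s)$. For any given forecasts $q$, the least loss of a sequence (2), divided by $M$, is
$$\begin{aligned}\sum_h(\mu_h+u_h\alpha_h+v_h\beta_h)&=\sum_h\mu_h+\sum_s\big(a_sq_s^2+b_s(1-q_s)^2\big)\\&=\sum_h\mu_h+\sum_s\frac{a_sb_s}{a_s+b_s}+\sum_sE_s,\end{aligned}\tag{5}$$
where
$$E_s=\frac{(a_sq_s-b_s(1-q_s))^2}{a_s+b_s}.$$
The best menu sequence makes every $E_s$ zero. The learner therefore exceeds its loss by at most $M\sum_sE_s+\varepsilon'T/2$, with $E_s$ evaluated at the learner's forecasts.

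Fix $s$ and drop it from the notation. Put $\hat a=P\alpha(s)$, $\hat b=P\beta(s)$ and $\tau=|a-\hat a|+|b-\hat b|$. The learner's forecast satisfies $\hat aq=\hat b(1-q)$, so
$$|aq-b(1-q)|\le\min\{\tau,a+b\}.$$
This gives $E\cdot(a+b)\le\tau^2$ and $E\le\tau$. Since $a+b+\hat a+\hat b\le2(a+b)+\tau$, we obtain
$$E\le\frac{3\tau^2}{a+\hat a+b+\hat b}\le3\Big(\frac{(a-\hat a)^2}{a+\hat a}+\frac{(b-\hat b)^2}{b+\hat b}\Big),$$
where the last step is Cauchy–Schwarz. Sum over $s$ and apply Lemma 1 to $\alpha$ and $\beta$. □

**Two models.** We claim that the error at horizon $2^L$, $L\ge1$, is at most $C_1/L^2$, where $C_1=3456C_0$. For $L\le3$ the error is at most $1$. For $L\ge4$ we have $\lfloor L/4\rfloor\ge L/8$ and $L-\lfloor L/4\rfloor\ge3L/4$. By Lemma 2 and induction, the error is at most
$$\frac12\cdot\frac{16C_1}{9L^2}+\frac{384C_0}{L^2}=\frac{C_1}{L^2}.$$

**More models.** Take an outer scheme with $N_1$ experts, horizon $T_1$ and error $\varepsilon_1$. Take an inner scheme with parameters $N_2,T_2,\varepsilon_2$. Split $N_1N_2$ experts into $N_1$ equal groups, and $T_1T_2$ rounds into $T_1$ equal blocks.

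In each block, run a fresh inner learner in each group. Weight the groups by the outer learner, which moves once per block. Its loss $\mu_{h,a}$ for group $a$ in block $h$ is the least average loss of an inner menu sequence there.

The new menu consists of all such combinations of an outer menu sequence with inner menu sequences. It contains the output and the constant vertex sequences. Its least loss is $T_2\min_x\sum_{h,a}x_{h,a}\mu_{h,a}$, where $x$ ranges over the outer menu. The learner, with outer weights $\hat x$, pays at most $T_2\sum_{h,a}\hat x_{h,a}(\mu_{h,a}+\varepsilon_2)$. The combined error is thus at most $\varepsilon_1+\varepsilon_2$.

Let $k=\lceil\log_2N\rceil$ and $L=\lceil\log_2T\rceil$. If $L<k$, the trivial scheme with error $1$ suffices. Otherwise, write $L$ as a sum of $k$ integers, each at least $L/(2k)$. Combining $k$ two-model schemes gives $2^k$ experts, horizon $2^L$ and error at most $4C_1k^3/L^2$.

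Fill the surplus experts with duplicates, merging their weights, and fill the surplus rounds with zero losses. As $2^L<2T$, the error at most doubles. □

### 6.2 Upper bound in Theorem 2

This is the argument of [4, 5]. Pad with zero losses to a horizon $T'\le2T$ divisible by $B^{m-1}$. Level-$k$ blocks have length $T'/B^k$.

Let $x^0\equiv e_1$. For $1\le k<m$, let $x^k$ restart exponential weights in each level-$(k-1)$ block, treating its $B$ sub-blocks as rounds. Play $\frac1m\sum_{k=0}^{m-1}x^k$. The menu consists of the averages $\frac1m\sum_{k=0}^{m-1}y^k$ in which each $y^k$ is constant on level-$k$ blocks.

For $k\ge1$, the loss of $x^k$ exceeds that of $y^{k-1}$ by at most $T'\sqrt{\log N/(2B)}$. The loss of $x^0$ exceeds that of $y^{m-1}$ by at most $T$. Averaging these $m$ inequalities proves (a). □

### 6.3 A chain of peers

Both lower bounds connect an easy sequence to pure noise through a short chain.

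**Lemma 3.** Let $G^1,\dots,G^m$ be random sequences of $T$ gain vectors in $[0,1]^N$. Assume that:

- each consecutive pair has a coupling with $\mathbb E[G^{k+1}_t\mid G^k_1,\dots,G^k_t]\ge G^k_t$ coordinatewise, for all $t$;
- the vectors $G^m_1,\dots,G^m_T$ are independent, and every coordinate has mean at most $\mu$.

Then
$$mT\rho(N,T)\ge\mathbb E\max_j\sum_tG^1_{t,j}-\mu T.$$

*Proof.* Take an algorithm with regret at most $R$ at every node on every instance. Use local models $\Gamma_{j,t}=e_j$ and losses $\theta\mapsto-G_t^\top\theta$. Assign $G^k$ to node 1 for odd $k$ and to node 2 for even $k$. Let $V_k$ be that node's expected total gain. With a single broadcast, $V_k$ does not depend on the other node's data.

Run the two nodes on the coupled pair $G^k,G^{k+1}$. The node holding $G^k$ chooses $p_t$ from $G^k_{<t}$ and independent seeds. Hence
$$\mathbb E\sum_t(G^{k+1}_t)^\top p_t\ge V_k.$$
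The other node has regret at most $R$ against these weights, so $V_{k+1}\ge V_k-R$.

Comparison with the local models gives $V_1\ge\mathbb E\max_j\sum_tG^1_{t,j}-R$. Independence gives $V_m\le\mu T$. Adding these inequalities proves the lemma. □

### 6.4 Lower bound in Theorem 1

For $0\le a<1$, let $\mathrm{AR}(a)$ be the centred stationary Gaussian process on $\mathbb Z$ with covariance $a^{|s-t|}$.

**Lemma 4.** Let $a=\tanh x$ and $b=\tanh y$ with $x,y\ge0$, and put $\kappa=1/\cosh(x-y)$. There is a coupling of $X\sim\mathrm{AR}(a)$ and $Y\sim\mathrm{AR}(b)$ such that, for every $t$, the law of $Y_t$ given $X_{\le t}$ is $\mathcal N(\kappa X_t,1-\kappa^2)$.

*Proof.* Define
$$f(z)=\sqrt{1-b^2}\,\frac{1-az}{1-bz}=\sum_{j\ge0}f_jz^j,\qquad \Psi(z)=\frac{f(1/z)}{1-az}=\sum_{k\in\mathbb Z}\psi_kz^k\quad(|z|=1).$$
With independent standard normals $(\xi_t)_{t\in\mathbb Z}$, set
$$X_t=\sqrt{1-a^2}\sum_{k\ge0}a^k\xi_{t-k},\qquad Y_t=\sum_{k\in\mathbb Z}\psi_k\xi_{t-k}.$$
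Then $X\sim\mathrm{AR}(a)$. The spectral density of $Y$ is $|\Psi(z)|^2=(1-b^2)/|1-bz|^2$, so $Y\sim\mathrm{AR}(b)$.

For $k\ge0$ we have $\psi_k=\sum_jf_ja^{k+j}=f(a)a^k$. Moreover,
$$\frac{f(a)}{\sqrt{1-a^2}}=\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab}=\kappa.$$
Thus $Y_t=\kappa X_t+\sum_{k<0}\psi_k\xi_{t-k}$. The last sum is independent of $X_{\le t}$. Its variance is $1-\kappa^2$ because $Y_t$ has variance $1$. □

We now build the chain. Put
$$D=\tfrac12\log(2T-1),\qquad m=\lceil D^2\rceil,\qquad\kappa=1/\cosh(D/m).$$
For $0\le k\le m$, let $a_k=\tanh(D(1-k/m))$, so that $a_0=1-1/T$ and $a_m=0$. With $X^k\sim\mathrm{AR}(a_k)$ and $\lambda_k=\kappa^{m-k}$, define
$$g^k_t=e^{(\lambda_k^2-1)/2}\sin(\lambda_kX^k_t)\in[-1,1].$$
Under the coupling of Lemma 4,
$$\mathbb E[g^{k+1}_t\mid X^k_{\le t}]=e^{(\lambda_{k+1}^2-1)/2}\,e^{-\lambda_{k+1}^2(1-\kappa^2)/2}\sin(\kappa\lambda_{k+1}X^k_t)=g^k_t.\tag{6}$$
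The last sequence $g^m$ has independent centred terms.

For the first sequence, write $\lambda=\lambda_0$. Since $\cosh u\le e^{u^2/2}$, we have $e^{-1}\le\lambda^2\le1$. Also $a_0^t\ge1/4$ for $t\le T$. Therefore
$$\mathbb E\big[g^0_t\sin(\lambda X^0_0)\big]=e^{-(1+\lambda^2)/2}\sinh(\lambda^2a_0^t)\ge\tfrac14\lambda^2e^{-(1+\lambda^2)/2}\ge\tfrac1{22}.$$
Summing over $t$ and using $|\sin|\le1$ gives $\mathbb E|\sum_{t=1}^Tg^0_t|\ge T/22$.

Apply Lemma 3 to the $m+1$ sequences $\big(\frac{1+g^k_t}2,\frac{1-g^k_t}2,0,\dots,0\big)$, with $\mu=1/2$. This yields
$$\rho(N,T)\ge\frac1{44(m+1)}\ge\frac1{11\log^2(2T)+88}\ge\frac1{60\log^2(2T)}.\qquad\square$$

**Remark 1 (squared loss).** Curvature does not help. Take scalar local models $\pm1/22$ and losses $\frac12(\theta-g_t)^2$. Repeat the proof of Lemma 3 with the gain $g_t\theta-\theta^2/2$, which is affine in $g_t$, and use (6). The best local model gains at least $T/968$ in expectation on $g^0$. No learner has positive expected gain on $g^m$. So the regret is at least $T/(968(m+1))$.

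**Remark 2 (trained local models).** For $N=4$, the bound survives if each local model must minimise its node's preceding loss over $\Delta_4$. Give nodes 1 and 2 gains of the form
$$\Big(\tfrac{1+g_t}2,\ \tfrac{1-g_t}2,\ \mathbf 1[t\text{ odd}],\ \mathbf 1[t\text{ even}]\Big).$$
Their local models can alternate between $e_3$ and $e_4$, and then always gain $0$. Give nodes 3 and 4 constant losses minimised at $e_1$ and $e_2$. The local models do not depend on $g$, so the proof applies as before.

### 6.5 Lower bound in Theorem 2

We build scalar processes on $B^m$ rounds and keep the first $T$ rounds. Level-$k$ blocks have length $B^{m-k}$. Put $\nu_k=\delta^{1+(B-1)(m-k)}$ for $0\le k\le m$.

Let $Y^m$ consist of independent Bernoulli($\delta$) variables. For $1\le k<m$, define $Y^k$ independently on each level-$(k-1)$ block, as follows. Draw $W\in\{0,\dots,B\}$ with
$$\mathbb P(W\ge j)=\nu_k\delta^{j-1}\qquad(1\le j\le B).$$
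Set $Y^k=1$ on the first $W$ sub-blocks and $Y^k=0$ on the rest.

Call a block *full* if the process equals $1$ throughout it. For every $1\le k\le m$, the level-$(k-1)$ blocks of $Y^k$ are independent, and each is full with probability $\nu_{k-1}$.

We couple $Y^k$ with $Y^{k+1}$ independently on each level-$(k-1)$ block. Let $W'$ be the index of the first sub-block that is full for $Y^{k+1}$, or $0$ if there is none. Since $\nu_k\le\delta\le1/2$, for $j\ge1$ we have
$$\mathbb P(W'=j)=\nu_k(1-\nu_k)^{j-1}\ge\nu_k\delta^{j-1}\ge\mathbb P(W=j).$$
We can therefore obtain $W$ by either keeping $W'$ or replacing it with $0$. Then $W=j\ge1$ implies that $Y^{k+1}=1$ on sub-block $j$.

Let $t$ lie in sub-block $j$, and suppose that $Y^k_t=1$. Within the current block, the history of $Y^k$ reveals only that $W\ge j$. As $\mathbb P(W=j\mid W\ge j)\ge1-\delta$,
$$\mathbb E[Y^{k+1}_t\mid Y^k_{\le t}]\ge(1-\delta)Y^k_t.$$

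Let the $N$ coordinates of $G^k$ be independent copies of $(1-\delta)^{m-k}Y^k$, and couple them independently. The assumptions of Lemma 3 hold with $\mu=\delta$.

We have $\nu_0\ge\delta^{mB}$, so $N\nu_0\ge1/\delta$. Hence some copy of $Y^1$ is identically $1$ with probability at least $1-e^{-1/\delta}\ge1-\delta$. Lemma 3 gives
$$m\rho(N,T)\ge(1-\delta)^m-\delta\ge1-2m\delta.\qquad\square$$

### 6.6 Proof of Corollary 3

For (i), apply Theorem 2(a) with
$$B=\lceil\log N\log^2T\rceil,\qquad m=1+\lfloor\log T/\log B\rfloor.$$
Apply Theorem 2(b) with
$$B=\lfloor\log N/\log^2T\rfloor,\qquad m=\lceil\log T/\log B\rceil,\qquad\delta=1/\log T.$$
Its hypothesis holds for large $T$ because $m\le\log T$. In both cases $1/m\sim\log\log N/\log T$. The remaining terms are $O(1/\log T)$, which is of smaller order.

For (ii), put $m=\lceil1/\gamma\rceil$. Since $1/m<\gamma$, Theorem 2(b) applies for large $T$ with $B=\lceil T^{1/m}\rceil$ and $\delta=1/T$. If $m\ge2$, then $\gamma<1/(m-1)$, and Theorem 2(a) with $B=\lfloor T^{1/(m-1)}\rfloor$ gives $\rho\le1/m+o(1)$. If $m=1$, use $\rho\le1$. □
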